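\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,esint}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cp}{cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title{A two-sweep preconditioner of optimal order for linear parabolic control constrained optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
Each step of Wang's dual semismooth Newton method for parabolic optimal control with box constraints solves a Schur complement system. The system is preconditioned by one forward and one backward sweep with a diagonally shifted parabolic matrix. For the usual shift, the condition number can be of order $\gamma^{-1/2}$, where $\gamma$ is the regularization parameter. We construct a new shift from the local density of the active set. On convex polytopes in at most three dimensions with quasi-uniform meshes of size $h$, it gives a condition number of order at most
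\[
\min\big\{h^{-1},\ \max\{\gamma^{-2/9},(h/\gamma)^{1/3}\}\big\}
\]
for every active set, control region and time step. This quantity never exceeds $\gamma^{-1/4}$ and equals $\gamma^{-2/9}$ on fine meshes. We prove a matching lower bound for all nonnegative diagonal shifts and all positive diagonal weights between the sweeps. If the active set satisfies a density condition, the condition number is bounded independently of $\gamma$, $h$ and the time step.

\section{Introduction}
Our starting point is the tracking problem
\begin{equation}\label{ocp}
\min_{a\le u\le b}\ \frac12\iint_{\Omega\times(0,T)}|y-y_d|^2\,dxdt+\frac\gamma2\iint_{O\times(0,T)}|u|^2\,dxdt
\end{equation}
with the state equation
\begin{equation}\label{state}
\partial_ty-\nu\Delta y+a_0y=u\chi_O\ \text{ in }\Omega\times(0,T),\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=0 .
\end{equation}
The control region $O$ is an open subset of $\Omega\subset\mathbb R^d$, and the constants satisfy $\nu,\gamma>0$, $a_0\ge0$ and $a\le0\le b$.

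Wang \cite{W} solves the Fenchel dual of \eqref{ocp}--\eqref{state} by a semismooth Newton method. The expensive part of the $k$-th step is a linear system with the matrix
\[
C_k=\cK\cM^{-1}\cK^\top+\gamma^{-1}\cM_1\Pi_k .
\]
Here $\cK$ is the discrete parabolic operator, and $\cM$, $\cM_1$ are the lumped mass matrices of $\Omega$ and $O$. The binary diagonal matrix $\Pi_k$ marks the space-time nodes where the dual iterate satisfies $a\le p^k/\gamma\le b$. As in \cite{W}, we call these nodes the \emph{active set}; many authors call them inactive. The system is solved by preconditioned conjugate gradients (PCG) with
\[
\mathbb C_k=\big(\cK+\gamma^{-1/2}\cM^{1/2}\cM_1^{1/2}\Pi_k\big)\cM^{-1}\big(\cK+\gamma^{-1/2}\cM^{1/2}\cM_1^{1/2}\Pi_k\big)^\top ,
\]
whose inversion takes two sweeps in time. The main estimate of \cite{W}, Theorem 4.1 there, places the spectrum of $\mathbb C_k^{-1}C_k$ in $[\frac12,\zeta^2+(1+\zeta)^2]$. The number $\zeta$ is the norm of an inverse matrix. It stays bounded as $\gamma\to0$ when the discretization and the active set are fixed, but its dependence on them is not estimated.

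Preconditioners of this form come from the matching strategy of Pearson, Stoll and Wathen \cite{PW,PSW}, which gives the interval $[\frac12,1]$ when $O=\Omega$ and $\Pi_k=I$. Porcelli, Simoncini and Tani \cite{PST} treated active sets for elliptic equations and obtained bounds of the same kind as \cite{W}. The closest quantitative work is that of Schiela and Ulbrich \cite{SU}, who analysed the construction in function space. Their general estimate corresponds to a condition number $O(\gamma^{-1/2})$, and they obtain a better rate for elliptic problems with a smooth interface.

Other approaches do not remove this difficulty. The robust norms for limited observation in \cite{MNN,BSZ} contain an operator of the same type as $C_k$, which still has to be inverted. The recent bounds of Haaf and Herzog \cite{HH} for elliptic problems are uniform in the iterate and the mesh, but not in the control cost. Li, Onwunta and Wang \cite{LOW} obtain $\gamma$-independent bounds for random elliptic problems by keeping the exact active-set term in the preconditioner.

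It is therefore natural to ask how small the condition number can be made with two sweeps. We answer this question, up to constants, for the class
\begin{equation}\label{class}
\mathbb P=(\cK+\mathcal D)\,\mathcal H\,(\cK+\mathcal D)^\top,\qquad \mathcal D\ge0\ \text{ and }\ \mathcal H>0\ \text{ diagonal},
\end{equation}
which contains $\mathbb C_k$. For the worst active set the answer is
\begin{equation}\label{Phi}
\Phi=\Phi(\gamma,h)=
\begin{cases}
\gamma^{-2/9},& h\le\gamma^{1/3},\\
(h/\gamma)^{1/3},&\gamma^{1/3}\le h\le\gamma^{1/4},\\
h^{-1},&h\ge\gamma^{1/4}.
\end{cases}
\end{equation}
Note that $\Phi\le\min\{\gamma^{-1/4},h^{-1}\}$. We construct a member $\mathbb G_k$ of the class with condition number $O(\Phi)$ for all active sets, and $O(1)$ for active sets satisfying a density condition (Theorem \ref{main}). There is a set of the latter kind for which $\mathbb C_k$ has condition number of order $\gamma^{-1/2}$ when the time step is small (Theorem \ref{old}). For a suitable thin active set, no member of the class does better than order $\Phi$ (Theorem \ref{lower}).

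The construction adapts two ideas from the theory of Schr\"odinger operators. One is the critical length scale attached to a potential by Fefferman and Phong \cite{F} and by Shen \cite{Sh}. The other is the separation inequality of Everitt and Giertz \cite{EG} for slowly varying potentials. The additional difficulty here is that a function can vanish on a thin active set without being small nearby. This effect produces the exponent $2/9$.

Section 2 fixes the discrete setting. Section 3 defines the preconditioner and states its spectral property. Section 4 proves the lower bounds by two examples, and Section 5 concludes. The longer estimates are proved in the Appendix.

\medskip\noindent\textbf{Remark.} Throughout, $\Omega$ is a bounded convex polytope with $d\le3$, and its simplicial mesh is shape regular and quasi-uniform with size $h\le1$. The time step is $\tau=T/N\le1$ with $N\ge2$, and $\gamma\le1$. These assumptions cover the parabolic examples of \cite{W}. No relation between $\gamma$, $h$ and $\tau$ is assumed. The constants in $\lesssim$, $\gtrsim$, $\simeq$ depend only on $\Omega,T,\nu,a_0$ and the regularity and quasi-uniformity constants of the mesh.

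\section{The Newton equation}
In this section we describe the matrices and express them by quadratic forms.

\subsection{Preliminaries}
Let $\phi_i$ be the piecewise linear basis function of the interior vertex $x_i$. Put $K_{ij}=\int_\Omega\nabla\phi_i\cdot\nabla\phi_j$, and let $M$, $M_1$ be diagonal with entries $\int_\Omega\phi_i$ and $\int_O\phi_i$. The unknowns belong to the times $t_n=n\tau$, $1\le n\le N-1$. We have $\cM=I\otimes M$ and $\cM_1=I\otimes M_1$. The matrix $\cK$ is block lower bidiagonal, with $M/\tau+\nu K+a_0M$ on the diagonal and $-M/\tau$ below it. For positive definite $\mathbb P$, we write $\kappa(\mathbb P^{-1}C_k)$ for the ratio of the extreme eigenvalues.

We regard vectors and diagonal matrices as functions on the set $X$ of nodes $(x_i,t_n)$. Let $\omega$ be the measure giving the node $(x_i,t_n)$ the mass $\tau M_{ii}$. The inner product and norm of $L^2(\omega)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Define
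\[
\rho=\gamma^{-1}\cM^{-1}\cM_1\Pi_k,\qquad d\mu=\rho\,d\omega .
\]
For general active sets, we use only that $0\le\rho\le\gamma^{-1}$.

\subsection{Quadratic forms}
Let $A=M^{-1}K$ act on each time level, and put $(\partial p)_n=(p_n-p_{n+1})/\tau$ with $p_N=0$. Then $L:=\cM^{-1}\cK^\top=\partial+\nu A+a_0$. For every diagonal $W$,
\begin{equation}\label{forms}
\begin{aligned}
\cE(p):=\tau p^\top C_kp&=\|Lp\|^2+\int p^2d\mu,\\
\tau p^\top(\cK+\cM W)\cM^{-1}(\cK+\cM W)^\top p&=\|(L+W)p\|^2 .
\end{aligned}
\end{equation}
The matrix $\mathbb C_k$ corresponds to $W=\rho^{1/2}$.

\begin{lemma}\label{reg}
For all $p$ we have $\langle Lp,p\rangle\ge\nu\langle Ap,p\rangle\gtrsim\|p\|^2$ and $\|p\|+\|Ap\|+\|\partial p\|\lesssim\|Lp\|$.
\end{lemma}
\begin{proof}
If $H$ is symmetric and positive semidefinite, then
\[
2(p_n-p_{n+1})^\top Hp_n\ge p_n^\top Hp_n-p_{n+1}^\top Hp_{n+1}.
\]
Summing with $H=M$ and $H=K$ gives $\langle\partial p,p\rangle\ge0$ and $\langle\partial p,Ap\rangle\ge0$. With Friedrichs' inequality, we obtain the first claim and $\|p\|\lesssim\|Lp\|$. Moreover $\|\partial p\|^2+\nu^2\|Ap\|^2\le\|Lp-a_0p\|^2\lesssim\|Lp\|^2$.
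\end{proof}

\noindent\textbf{Remark.} For $W=\rho^{1/2}$ the lemma gives $\|Wp\|^2\le\gamma^{-1/2}\langle(L+W)p,p\rangle\lesssim\gamma^{-1/2}\|(L+W)p\|^2$. Hence $\kappa(\mathbb C_k^{-1}C_k)\lesssim\gamma^{-1/2}$. This is the known rate mentioned in the Introduction.

\section{Preconditioner Design}
We replace the discontinuous shift $\rho^{1/2}$ by a multiple of $R^{-2}$. The length $R$ varies slowly, and it measures the scale at which the two terms of $\cE$ balance.

\subsection{Computation of the shift}
The letters $r,s$ denote dyadic numbers in $\{1,\frac12,\frac14,\dots\}$. A \emph{cube of size $r$} is a set
\[
Q=r\big(j+[0,1)^d\big)\times r^2\big(l+[0,1)\big),\qquad j\in\mathbb Z^d,\ l\in\mathbb Z .
\]
Two cubes are nested or disjoint. Let $Q^*$ be the union of $Q$ and its $3^{d+1}-1$ neighbours of the same size. Define
\[
\bar r=\max\{r,h\},\qquad V(r)=\bar r^{\,d}\max\{r^2,\tau\},\qquad \cp(r)=\frac{V(r)}{r^4},\qquad m(Q)=\frac{\mu(Q)}{\cp(r)} .
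\]
Let $\eps$ be the dyadic number with $\frac12\gamma^{1/4}<\eps\le\gamma^{1/4}$. For mesh vertices $x,x'$, let $\dist(x,x')$ be the length of a shortest path along mesh edges. The segment from $x$ to $x'$ meets $O(1+|x-x'|/h)$ simplices, so $|x-x'|\le\dist(x,x')\lesssim|x-x'|$. Finally set
\[
\theta=1+\nu\max_i\frac1{M_{ii}}\sum_j|K_{ij}|\,|x_i-x_j|^2\lesssim1 .
\]

\medskip\noindent\textbf{Algorithm 1} (Graded shift).

\noindent\textbf{Step 1:} For each cube of size $r\ge\eps$ with $\mu(Q)>0$, set $R_Q=r\max\{1,m(Q)^{-7}\}$.

\noindent\textbf{Step 2:} For $z\in X$, let $R_0(z)$ be the minimum of $1$ and of all $R_Q$ with $z\in Q$.

\noindent\textbf{Step 3:} Set $R_1(x_i,t_n)=\min_j\{R_0(x_j,t_n)+\dist(x_i,x_j)\}$.

\noindent\textbf{Step 4:} Set $R(x_i,t_n)=\min_l\{R_1(x_i,t_l)^2+|t_n-t_l|\}^{1/2}$.

\noindent\textbf{Step 5:} Return $W=\theta R^{-2}$ and $\mathbb G_k=(\cK+\cM W)\cM^{-1}(\cK+\cM W)^\top$.

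\medskip
Steps 3 and 4 together say that
\begin{equation}\label{Rdef}
R(x,t)^2=\min_{(x',t')\in X}\big\{(R_0(x',t')+\dist(x,x'))^2+|t-t'|\big\}.
\end{equation}
Consequently $\eps\le R\le R_0\le1$, and
\begin{equation}\label{lip}
|R(x,t)-R(x',t)|\le\dist(x,x'),\qquad |R(x,t)^2-R(x,t')^2|\le|t-t'| .
\end{equation}

\noindent\textbf{Remark.} Steps 1 and 2 take sums and minima over $O(\log(2/\gamma))$ levels of cubes. Step 3 is one run of Dijkstra's algorithm per time level, and Step 4 is a forward and a backward pass per vertex. The setup thus costs $O(\log(2/(\gamma h)))$ operations per unknown, once per Newton step. Applying $\mathbb G_k^{-1}$ takes the same two sweeps as applying $\mathbb C_k^{-1}$, with positive definite spatial matrices of the same sparsity pattern.

\subsection{Spectral property}
We begin with a discrete parabolic version of the separation inequality of \cite{EG}. In this section and in the Appendix, $W$ is the output of Algorithm 1.

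\begin{lemma}\label{sep}
For all $p$ we have $\|Lp\|\le\|(L+W)p\|$ and $\|Wp\|\le2\|(L+W)p\|$.
\end{lemma}
\begin{proof}
Put $w=Wp$, so that $\theta p=R^2w$. Fix a vertex and set $w_N=0$. Write $U_n$ for the value of $R^2$ at time $t_n$, with $U_N=U_{N-1}$. From $2w_nw_{n+1}\le w_n^2+w_{n+1}^2$ and \eqref{lip},
\[
\sum_n(U_nw_n-U_{n+1}w_{n+1})w_n\ge\frac12\sum_n(U_n-U_{n+1})w_n^2\ge-\frac\tau2\sum_nw_n^2 .
\]
Thus $\theta\langle\partial p,w\rangle\ge-\frac12\|w\|^2$. Now fix a time level, and let subscripts refer to vertices. Then
\[
\sum_{i,j}K_{ij}R_i^2w_iw_j=\sum_{i,j}K_{ij}(R_iw_i)(R_jw_j)+\frac12\sum_{i,j}K_{ij}(R_i-R_j)^2w_iw_j
\ge-\frac12\sum_{i,j}|K_{ij}||x_i-x_j|^2w_i^2 .
\]
We used that $K$ is positive definite and that $\dist(x_i,x_j)=|x_i-x_j|$ when $K_{ij}\ne0$. Thus $\theta\nu\langle Ap,w\rangle\ge-\frac12(\theta-1)\|w\|^2$. Since $\langle a_0p,w\rangle\ge0$, we conclude that $2\langle Lp,w\rangle\ge-\|w\|^2$. This is the first inequality, and the triangle inequality gives the second.
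\end{proof}

For $0<\vartheta\le1$, call the active set \emph{$\vartheta$-thick} if
\begin{equation}\label{thick}
\gamma\mu(Q^*)\ge\vartheta V(r)\quad\text{for every cube $Q$ of size $r\ge\max\{\eps,h\}$ with $\mu(Q)>0$.}
\end{equation}
This says that the active part of the control region fills a fixed fraction of space-time near each of its points. Its boundary need not be smooth, and it may jump in time.

\begin{theorem}\label{main}
For every active set and every control region, each eigenvalue $\lambda$ of $\mathbb G_k^{-1}C_k$ satisfies
\[
\Phi(\gamma,h)^{-1}\lesssim\lambda\lesssim1 .
\]
In particular,
\[
\kappa(\mathbb G_k^{-1}C_k)\lesssim\Phi(\gamma,h)\le\min\{\gamma^{-1/4},h^{-1}\}.
\]
If the active set is $\vartheta$-thick, then $\kappa(\mathbb G_k^{-1}C_k)\lesssim1$, with a constant that also depends on $\vartheta$.
\end{theorem}
\begin{proof}
The Appendix establishes the two inequalities
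\begin{align}
\int p^2d\mu&\lesssim\|Lp\|^2+\|R^{-2}p\|^2,\label{I}\\
\|R^{-2}p\|^2&\lesssim\Phi\,\cE(p).\label{II}
\end{align}
It also shows that for thick sets, $\Phi$ in \eqref{II} can be replaced by a constant depending on $\vartheta$. By \eqref{I} and Lemma \ref{sep}, $\cE(p)\lesssim\|(L+W)p\|^2$. By \eqref{II} and $\Phi\ge1$, $\|(L+W)p\|^2\lesssim\Phi\,\cE(p)$. The claims follow from \eqref{forms}.
\end{proof}

\noindent\textbf{Remark.} PCG therefore reduces the energy error by a factor $tol$ in $O(\Phi^{1/2}\log(2/tol))$ iterations. The factor $\gamma^{-1/4}$ in the corresponding bound for $\mathbb C_k$ becomes at most $\gamma^{-1/8}$ on all meshes, and $\gamma^{-1/9}$ when $h\le\gamma^{1/3}$. As in \cite[Theorem 4.1]{W}, the analysis concerns exact sweeps.

\section{Lower Bounds}
In both examples $\Omega=O=(0,1)^d$, with the standard (Kuhn) triangulation of a uniform grid. In this section $h$ denotes the grid spacing, which changes $\Phi$ by at most a constant factor, and $1/h$ is even. Then $M=h^dI$, and $A$ is the $(2d+1)$-point negative Laplacian. We write $x=(x^1,\dots,x^d)$. Every subset of $X$ is the active set of some iterate: take $p^k=0$ on it and $p^k>\gamma b$ elsewhere.

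\medskip\noindent\textbf{Example 1.} Let $N\ge4$ be even, and let the active set consist of the nodes with $t_n<T/2$. Counting nodes shows that this set is $\vartheta$-thick with $\vartheta\gtrsim1$. Hence $\kappa(\mathbb G_k^{-1}C_k)\lesssim1$.

\begin{theorem}\label{old}
In Example 1, $\kappa(\mathbb C_k^{-1}C_k)\ge\lambda_{\max}(\mathbb C_k^{-1}C_k)\gtrsim\min\{\gamma^{-1/2},\tau^{-1}\}$.
\end{theorem}
\begin{proof}
Nonzero vectors that vanish on the active set have Rayleigh quotient $1$, so $\lambda_{\min}\le1$. Put $\beta=\gamma^{-1/2}$ and $p_n=\alpha_n\prod_j\sin(\pi x^j)$, where
\[
\alpha_n=T-t_n\quad(n\ge N/2),\qquad \alpha_n=\frac{\alpha_{n+1}}{1+\tau\beta}\quad(n<N/2).
\]
On the active set $\partial p+\beta p=0$, and elsewhere $|\partial p|\le1$. Since $p$ and $Ap$ are bounded, $\|(L+\beta\Pi_k)p\|\lesssim1$. On the other hand,
\[
\cE(p)\gtrsim\beta^2\tau\sum_{j=1}^{N/2-1}(1+\tau\beta)^{-2j}.
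\]
If $\tau\beta\ge1$, the first term gives $\cE(p)\gtrsim\tau^{-1}$. Otherwise the terms of the sum with $j\le1/(\tau\beta)$ are at least $e^{-2}$. Their number is $\gtrsim1/(\tau\beta)$, because $N/2-1\ge T/(4\tau)$ and $\beta\ge1$. Hence $\cE(p)\gtrsim\beta$.
\end{proof}

Thus the number $\zeta$ of \cite{W} has no bound uniform in $\gamma$ and the discretization. To improve on $\gamma^{-1/2}$, one has to change the preconditioner.

\medskip\noindent\textbf{Example 2.} Put $\xi=x^1-\frac12$, and let the active set consist of the nodes with $|\xi|\le\gamma^{1/3}$. For $-a=b=1$, this is the active set of the iterate $p^k=\xi^3$.

\begin{theorem}\label{lower}
In Example 2, every matrix $\mathbb P$ of the form \eqref{class} satisfies $\kappa(\mathbb P^{-1}C_k)\gtrsim\Phi(\gamma,h)$. The entries of $\mathcal D$ and $\mathcal H$ may depend arbitrarily on the node and on all parameters.
\end{theorem}
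\begin{proof}
Write $\kappa\ge1$ for the condition number, and put $w=\gamma^{1/3}$. We may assume $w\le\frac14$, since otherwise $\Phi\lesssim1$. The operator $B=L+\cM^{-1}\mathcal D$ is invertible by Lemma \ref{reg}. The form $p^\top\mathbb Pp$ is a sum of the squared entries of $Bp$ with positive weights.

Let $\langle\cdot,\cdot\rangle'$ be the discrete inner product in $(x^2,\dots,x^d,t)$ with weight $\tau h^{d-1}$. Let $\chi$ be the positive multiple of $(T-t)\prod_{j\ge2}\sin(\pi x^j)$ with $\langle\chi,\chi\rangle'=1$, and put $q=\sin(2\pi\xi)\chi$. Then $\|Lq\|\lesssim1$ and
\[
\int q^2d\mu\lesssim\gamma^{-1}\sum_{|jh|\le w}h(jh)^2\le2w^3/\gamma=2 .
\]
Define $\varphi$ by $B\varphi=\sgn(\xi)Bq$, where $\sgn0=0$. Since $|B\varphi|\le|Bq|$ at every node, $\varphi^\top\mathbb P\varphi\le q^\top\mathbb Pq$. Therefore $\cE(\varphi)\le\kappa\,\cE(q)\lesssim\kappa$.

We reduce to one variable by setting $f(\xi)=\langle\varphi(\xi,\cdot),\chi\rangle'$ and $g(\xi)=|\sin2\pi\xi|$, with $f(\pm\frac12)=0$. Let $Df(\xi)=(f(\xi+h/2)-f(\xi-h/2))/h$, and let $|\cdot|_h$ be the $\ell^2$ norm with weight $h$. The directional parts of $A$ commute and are positive definite, so $|D^2f|_h\le\|A\varphi\|$. Lemma \ref{reg} now gives
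\begin{equation}\label{fb}
|D^2f|_h^2\lesssim\kappa,\qquad \sum_{|\xi|\le w}hf(\xi)^2\lesssim\gamma\kappa .
\end{equation}
By the Cauchy--Schwarz inequality, at half-grid points $\xi>0$ we have
\begin{equation}\label{hol}
|Df(\xi)-Df(-\xi)|\lesssim(\xi\kappa)^{1/2}.
\end{equation}

First we bound $|f(0)|$ from below. Since $q$ vanishes at $\xi=0$ and $\sgn(\xi)q=g\chi$, the stencil gives
\[
B(\varphi-g\chi)=2\nu h^{-2}\sin(2\pi h)\,\chi\,1_{\{\xi=0\}} .
\]
Test this equation with $\varphi-g\chi$. By Lemma \ref{reg} and $\mathcal D\ge0$,
\begin{equation}\label{kink}
|D(f-g)|_h^2\le\langle A(\varphi-g\chi),\varphi-g\chi\rangle\le4\pi|f(0)| .
\end{equation}
At half-grid points $0<\xi\le\frac18$ we have $Dg(\xi)=-Dg(-\xi)=2h^{-1}\sin(\pi h)\cos(2\pi\xi)\ge2$. Choose a constant $c\in(0,\frac18]$ so small that the left side of \eqref{hol} is at most $1$ for $\xi\le c/\kappa$. If $c/\kappa<h$, then $\kappa\gtrsim h^{-1}\ge\Phi$ and we are done. Otherwise $(0,c/\kappa]$ contains at least $c/(2\kappa h)$ half-grid points, and each of them satisfies
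\[
|D(f-g)(\xi)|+|D(f-g)(-\xi)|\ge3 .
\]
Then \eqref{kink} yields $|f(0)|\gtrsim1/\kappa$.

Next we bound $|f(0)|$ from above. Summing \eqref{hol} gives
\[
|f(\xi)+f(-\xi)-2f(0)|\lesssim(w^3\kappa)^{1/2}=(\gamma\kappa)^{1/2}
\]
at grid points with $|\xi|\le w$. These points have total weight at least $\max\{w,h\}$. Averaging over them and using \eqref{fb}, we get $f(0)^2\lesssim\gamma\kappa/\max\{w,h\}$.

The two bounds together give $\kappa^3\gtrsim\max\{\gamma^{1/3},h\}/\gamma\ge\Phi^3$.
\end{proof}

\section{Conclusions}
Changing only the diagonal shift in the preconditioner of \cite{W} lowers the worst-case condition number from order $\gamma^{-1/2}$ to order $\gamma^{-1/4}$ uniformly in the mesh, and to order $\gamma^{-2/9}$ on fine meshes. The bound is explicit in $\gamma$ and $h$ and independent of the time step and the active set. Within the class \eqref{class}, it is optimal in all three regimes of \eqref{Phi}. A preconditioner that is robust for all active sets must therefore lie outside this class, although the class suffices for thick sets.

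Our results are theoretical: the constants have not been optimized, and we report no computations. Nonconvex domains and locally refined meshes are not covered, because Lemma \ref{lift} uses $H^2$ regularity and quasi-uniformity.

\appendix
\section*{Appendix.}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lemma}{0}\setcounter{subsection}{0}
Here we prove \eqref{I}, \eqref{II} and the version of \eqref{II} for thick sets. The symbol $\fint$ denotes a mean value, and integrals without a stated measure are Lebesgue integrals. The derivatives $\nabla$ and $\nabla^2$ are spatial. We use the $L^2$ boundedness of the Hardy--Littlewood maximal operator \cite{St} on $\mathbb R$ and on $\mathbb Z$. By iteration, it also holds for the maximal operator over axis-parallel boxes.

\subsection{Auxiliary lemmas}
A \emph{block of size $r$} is a set $Q$ or $Q^*$, where $Q$ is a cube of size $r$. A cube is \emph{occupied} if it contains a node. Let $B$ be a block and $Q$ an occupied cube, both of size $r$. Let $\Sigma=\{(x,t):|\mathbf n\cdot x-c|\le w\}$ with $|\mathbf n|=1$. Then
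\begin{equation}\label{count}
\omega(B)\lesssim V(r),\qquad \omega(B\cap\Sigma)\lesssim\frac{w+h}{r}V(r),\qquad \omega(Q^*)\gtrsim V(r).
\end{equation}
The first two bounds follow by placing disjoint balls of radius $\simeq h$ around the vertices. For the third, let $(x_i,t_n)\in Q$. By convexity, $\Omega\cap\{|x-x_i|\le r\}$ contains a ball of radius $\gtrsim r$, so it contains $\gtrsim(\bar r/h)^d$ interior vertices. Likewise, there are $\gtrsim\max\{1,r^2/\tau\}$ time levels within distance $r^2$ of $t_n$.

Since $\mu\le\omega/\gamma$, every cube of size $r$ satisfies
\begin{equation}\label{small}
m(Q)\lesssim(r/\eps)^4 .
\end{equation}
For $r\le s$ we have $\bar s/\bar r\le s/r$. As $d\le3$, it follows that
\begin{equation}\label{cap}
\frac{\cp(s)}{\cp(r)}\le\Big(\frac rs\Big)^2\Big(\frac{\bar s}{\bar r}\Big)^3\le\Big(\frac rs\Big)^{1/7}\Big(\frac{\bar s}{\bar r}\Big)^{8/7}.
\end{equation}

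Let $h_0$ be the largest dyadic number such that distinct vertices are at least $4h_0$ apart in the maximum norm. Let $\tau_0$ be the largest power of $4$ not exceeding $\tau$. Then $h\lesssim h_0\le h/4$ and $\tau_0\simeq\tau$. The sets $h_0(j+[0,1)^d)\times\tau_0(l+[0,1))$ are called \emph{cells}. Each contains at most one node.

The \emph{hull} $\widehat B$ of a block is the union of the cells meeting it. It is a box of volume $\simeq V(r)$. Hulls of cubes of equal size coincide or are disjoint. A function that is constant on cells has the same mean on a cube $Q$ as on $\widehat Q$. If $Q$ is occupied, then $\widehat Q\cap X=Q\cap X$. We also need the following fact.

\medskip\noindent
(O) \emph{If the sets $Q^*$ of a family of occupied cubes have bounded overlap, then so do their hulls.}

\medskip\noindent
To see this, let $(x,t)\in\widehat{Q^*}$ and let $(x_i,t_n)\in Q$. If $r\ge h_0$, then $x$ lies in the spatial factor of $Q^*$; otherwise $|x-x_i|\lesssim h$. The same alternative holds in time. Hence $Q^*$ contains a point $(x',t')$, where $x'$ is $x$ or a vertex within $O(h)$ of $x$, and $t'$ is $t$ or a time level within $O(\tau)$ of $t$. The number of such points is bounded, which proves (O).

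\medskip
The first lemma extends a grid function to $\mathbb R^{d+1}$.

\begin{lemma}\label{lift}
For every $p$ there is a continuous function $v$ on $\mathbb R^{d+1}$ with $v=p$ on $X$. It is smooth in $x$, piecewise linear in $t$, and zero for $x$ outside a fixed ball. Moreover $|\nabla^2v|+|\partial_tv|\le G$, where $G$ is constant on cells and $\int G^2\lesssim\|Lp\|^2$.
\end{lemma}
\begin{proof}
Let $q$ be a spatial vector, $q_h$ its finite element function, and $|q|_M^2=q^\top Mq\simeq\|q_h\|_{L^2}^2$. Let $f_h$ be the finite element function with $(f_h,\phi_i)=(\nabla q_h,\nabla\phi_i)$ for all $i$. Then $\|f_h\|_{L^2}\lesssim|Aq|_M$. Let $w\in H_0^1(\Omega)$ solve $-\Delta w=f_h$, so that $q_h$ is the Ritz projection of $w$. Regularity on convex domains \cite{G}, and the error estimates for the Ritz projection and the nodal interpolant $I_h$ \cite{BS}, give
\[
\|w\|_{H^2}\lesssim|Aq|_M,\qquad\|w-q_h\|_{L^2}+\|w-I_hw\|_{L^2}\lesssim h^2|Aq|_M .
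\]
The inverse inequality $h^2|Aq|_M\lesssim|q|_M$ then gives $\|w\|_{L^2}\lesssim|q|_M$.

Extend $w$ to $\mathbb R^d$ by Stein's operator \cite{St}, followed by a fixed cutoff. This extension is linear and bounded in both $L^2$ and $H^2$. Let $\eta_h$ be a smooth even mollifier of radius $h$. It reproduces affine functions, and $H^2\subset C^0$ for $d\le3$. The Bramble--Hilbert lemma therefore gives
\[
\sum_ih^d|(\eta_h*w)(x_i)-w(x_i)|^2\lesssim h^4\|w\|_{H^2}^2 .
\]
Thus the errors $\delta_i=q_i-(\eta_h*w)(x_i)$ satisfy $|\delta|_M\lesssim h^2|Aq|_M$. Fix a smooth $\psi$ supported in the unit ball with $\psi(0)=1$, and put
\[
Eq=\eta_h*w+\sum_i\delta_i\,\psi\big((\cdot-x_i)/h_0\big).
\]
The map $E$ is linear and $(Eq)(x_i)=q_i$. Let $[F]^2$ be the sum of $h_0^d\sup|F|^2$ over the spatial cells. The Cauchy--Schwarz inequality gives $[\eta_h*F]\lesssim\|F\|_{L^2}$, and the translates of $\psi$ above have disjoint supports. Hence
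\[
[Eq]\lesssim|q|_M,\qquad[\nabla^2Eq]\lesssim|Aq|_M .
\]

Set $p_n=0$ for $n\ge N$ and $p_n=p_{2-n}$ for $n\le0$. Let $v$ interpolate the functions $Ep_n$ linearly between the times $t_n=n\tau$. On each cell, let $G$ be the supremum of $|\nabla^2v|+|\partial_tv|$, taking right derivatives in time. Since $\tau_0\simeq\tau$, we obtain $\int G^2\lesssim\|Ap\|^2+\|\partial p\|^2$. Lemma \ref{reg} finishes the proof.
\end{proof}

Fix $p$, $v$ and $G$. For a block $B$, put $e(B)=\int_{\widehat B}G^2$. Below, \emph{affine} means affine in $x$ and independent of $t$. Let $P_B$ be the $L^2(B)$ projection of $v$ onto the affine functions. We also use the measure $\omega'=dx\otimes\tau\sum_{n\in\mathbb Z}\delta_{t_n}$.

A cube $Q$ of size $r$ is \emph{$s$-heavy} if $\eps\le r\le s$ and $m(Q)\ge(r/s)^{1/7}$. In terms of Algorithm 1, this means that $R_Q$ is defined and $R_Q\le s$.

\begin{lemma}\label{poly}
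Let $B$ be a block of size $s$.

\noindent(a) If $Q\subset B$ is a cube of size $s$ or $s/2$, then $\sup_B|P_Q-P_B|^2\lesssim e(B)/\cp(s)$.

\noindent(b) For $\sigma=\omega$ and $\sigma=\omega'$, we have $\int_B\big(|v-P_B|^2+s^2|\nabla(v-P_B)|^2\big)d\sigma\lesssim s^4e(B)$.

\noindent(c) Let $Q$ be any cube of size at most $s$ with no $s$-heavy proper subcube. Then $m(Q)\lesssim1$ and $\int_Q|v-P_Q|^2d\mu\lesssim e(Q)$.
\end{lemma}
\begin{proof}
We use the classical telescoping argument over dyadic scales. Compare $v$ with its mean in time over $B$, and apply the second-order Poincar\'e inequality to that mean. The projection onto affine functions maps $F$ to a function whose supremum on $B$ is $\lesssim\fint_B|F|$. Together these facts give $\fint_B|v-P_B|\lesssim s^2\fint_BG$. For $Q$ as in (a), it follows that
\begin{equation}\label{step}
\sup_B|P_Q-P_B|+s|\nabla(P_Q-P_B)|\lesssim s^2\fint_BG\lesssim\big(e(B)/\cp(s)\big)^{1/2}.
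\end{equation}
This proves (a).

Let $Q_r(z)$ be the cube of size $r$ containing $z$. As $G$ is bounded, Taylor's formula shows that $P_{Q_r(z)}(z)\to v(z)$ and $\nabla P_{Q_r(z)}\to\nabla v(z)$ as $r\to0$. Summing \eqref{step} along these cubes gives, for every $z\in B$ and $j=0,1$,
\begin{equation}\label{point}
|\nabla^j(v-P_B)(z)|\lesssim s^{2-j}\fint_BG+\sum_{r\le s}r^{2-j}\fint_{Q_r(z)}G .
\end{equation}
Suppose that a measure $\sigma$ satisfies $\sigma(\widehat{Q'})\le\beta_r\cp(r)$ for all cubes $Q'\subset B$ of size $r\le s$ with $\sigma(Q')>0$. Summing over the distinct hulls of these cubes, we get
\[
\int_Br^4\Big(\fint_{Q_r(z)}G\Big)^2d\sigma(z)\le\sum_{\widehat{Q'}}r^4\sigma(\widehat{Q'})\fint_{\widehat{Q'}}G^2\lesssim\beta_r\,e(B).
\]
Also $\sigma(B)\lesssim\beta_s\cp(s)$. Minkowski's inequality in \eqref{point} therefore yields
\begin{equation}\label{trace}
\|\nabla^j(v-P_B)\|_{L^2(B,\sigma)}\lesssim e(B)^{1/2}\sum_{r\le s}r^{-j}\beta_r^{1/2}.
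\end{equation}
For $\omega$ and $\omega'$ we can take $\beta_r\simeq r^4$, which proves (b).

In (c), a proper subcube of size $r\ge\eps$ has $m<(r/s)^{1/7}$. One of size $r<\eps$ has $m\lesssim(r/\eps)^4$ by \eqref{small}. Moreover $m(Q)$ is at most $16$ times the sum of $m$ over the subcubes of half its size, so $m(Q)\lesssim1$. The square roots of these bounds have a bounded sum over the scales. Now apply \eqref{trace} to the block $Q$, with $\sigma=\mu$ and $j=0$.
\end{proof}

An affine function cannot be small on a set that is too large to fit into a thin slab. The next lemma quantifies this.

\begin{lemma}\label{slab}
There is a constant $1\le\alpha\lesssim1$ with the following property. Let $\sigma\le\omega$ be a measure, and let $B\subset B'$ be blocks of sizes $r\le s$. If $w:=r\sigma(B)/V(r)\ge\alpha h$, then every affine $P$ satisfies
\[
\sup_{B'}|P|\lesssim\frac sw\fint_B|P|\,d\sigma .
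\]
\end{lemma}
\begin{proof}
We may assume $\nabla P\neq0$. By \eqref{count}, the part of $B$ where $|P|\le cw|\nabla P|$ has $\sigma$-measure $\lesssim(c+h/w)\sigma(B)$. This is at most $\sigma(B)/2$ if $c$ is small and $\alpha$ is large. Hence $w|\nabla P|\lesssim\fint_B|P|d\sigma$. The claim follows from $\sup_{B'}|P|\lesssim\fint_B|P|d\sigma+s|\nabla P|$ and $w\lesssim s$.
\end{proof}

An occupied cube $S$ is called \emph{nodal} if $\sup_{S^*}|P_{S^*}|>2\inf_{S^*}|P_{S^*}|$. A direct gradient bound would give the factor $s^{-2}$ in the following lemma. The improvement to $s^{-1}$ is what makes Theorem \ref{main} sharp.

\begin{lemma}\label{nodal}
For $s>h_0$, the nodal cubes $S$ of size $s$ satisfy
\[
\sum_S\cp(s)\sup_{S^*}P_{S^*}^2\lesssim s^{-1}\|Lp\|^2 .
\]
\end{lemma}
\begin{proof}
Let $f\in C_c^2(\mathbb R)$ and $\delta>0$. Define $H(y_1,y_2)=y_2^2\arctan(y_1/(\delta y_2))$, with $H(y_1,0)=0$. This function is $C^1$, and
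\[
\partial_1H=\frac{\delta y_2^3}{\delta^2y_2^2+y_1^2}\quad(y_2\neq0),\qquad|\partial_2H|\le(\pi+\tfrac12)|y_2| .
\]
The product $\partial_1H(f,f')f'$ is nonnegative, and it is at least $f'^2/(2\delta)$ where $|f|\le\delta|f'|$. Since the derivative of $H(f,f')$ has integral zero,
\[
\int_{\{|f|\le\delta|f'|\}}f'^2\le(2\pi+1)\,\delta\int|f'||f''| .
\]
At each point some partial derivative of $v$ satisfies $|\nabla v|\le\sqrt d\,|\partial_iv|$. Apply the last inequality, with $\sqrt d\,\delta$ in place of $\delta$, on coordinate lines at each time $t_n$. We obtain
\begin{equation}\label{zero}
\int_{\{|v|\le\delta|\nabla v|\}}|\nabla v|^2d\omega'\lesssim\delta\int|\nabla v||\nabla^2v|\,d\omega'\lesssim\delta\int G^2d\omega'\lesssim\delta\|Lp\|^2 .
\end{equation}
The middle step uses Friedrichs' inequality for $\nabla v$ on the fixed ball of Lemma \ref{lift}.

Let $S$ be nodal, $P=P_{S^*}$ and $g=\nabla P$. The supremum of $|P|$ on $S^*$ is at most twice its oscillation, so $|P|\le6\sqrt d\,s|g|\le11s|g|$ there. At a point of $S^*$ where $|v-P|\le s|g|$ and $|\nabla v-g|\le|g|/2$, we have $|g|\le2|\nabla v|$ and $|v|\le24s|\nabla v|$. Thus, everywhere on $S^*$,
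\[
|g|^2\le s^{-2}|v-P|^2+4|\nabla v-g|^2+4|\nabla v|^2\,1_{\{|v|\le24s|\nabla v|\}} .
\]
Integrate over $S^*$ with respect to $\omega'$, noting that $\omega'(S^*)\gtrsim V(s)$ for $s>h_0$. Then sum over $S$. Lemma \ref{poly}(b), (O) and \eqref{zero} give
\[
\sum_SV(s)|\nabla P_{S^*}|^2\lesssim(s^2+s)\|Lp\|^2 .
\]
Since $\cp(s)\sup_{S^*}P^2\lesssim s^{-2}V(s)|g|^2$, the lemma follows.
\end{proof}

\subsection{Proof of \eqref{I}}
To each node $z$ assign the cube $Q\ni z$ whose size satisfies $c_1R(z)/2<s\le c_1R(z)$. By \eqref{lip}, we can choose the constant $c_1<\frac12$ so small that $|R(z')-R(z)|\le R(z)/2$ for all nodes $z'$ with $|x-x'|_\infty\le4s$ and $|t-t'|\le4s^2$.

This choice has three consequences. First, $R\simeq s$ on $Q^*\cap X$. Second, if $Q_1^*$ and $Q_2^*$ meet, the sizes of $Q_1$ and $Q_2$ differ by a factor of at most $4$. So the sets $Q^*$ of the distinct assigned cubes have bounded overlap. Third, $R_0\ge R>s$ on $Q\cap X$, so $Q$ contains no $s$-heavy cube.

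Let $P=P_{Q^*}$. We claim that
\[
V(s)\max_{Q\cap X}P^2\lesssim\int_{Q^*}P^2d\omega .
\]
If $s/h$ exceeds a large constant, this follows from \eqref{count} and Lemma \ref{slab} with $\sigma=\omega$ and $B=B'=Q^*$. Otherwise take any node $(x_i,t_n)\in Q$. The nodes of $Q^*$ with the same vertex $x_i$ have mass $\gtrsim V(s)$, and $P$ is constant on them. The claim follows again.

Using parts (c), (a) and (b) of Lemma \ref{poly} and the claim, we get
\[
\int_Qp^2d\mu\lesssim e(Q^*)+\cp(s)\max_{Q\cap X}P^2\lesssim e(Q^*)+s^{-4}\int_{Q^*}P^2d\omega\lesssim e(Q^*)+\int_{Q^*}R^{-4}p^2d\omega .
\]
The assigned cubes cover $X$. Summation, (O) and Lemma \ref{lift} prove \eqref{I}. \hfill$\square$

\subsection{Proof of \eqref{II}}
For $\eps\le s\le1$ put
\[
X_s=\{z\in X:s/2<R(z)\le s\},\qquad I_s=s^{-4}\int_{X_s}p^2d\omega .
\]
Then $\|R^{-2}p\|^2\le16\sum_sI_s$, and Lemma \ref{reg} gives
\begin{equation}\label{triv}
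I_s\lesssim s^{-4}\cE(p).
\end{equation}
This settles $s=1$, so let $s<1$ from now on.

Let $\mathcal S_s$ be the family of cubes of size $s$ that contain an $s$-heavy cube. Suppose $R(z)\le s$. By \eqref{Rdef}, there is a node $z'$ with $R_0(z')\le s$, $|x-x'|\le s$ and $|t-t'|\le s^2$. This node lies in an $s$-heavy cube. Therefore
\begin{equation}\label{cover}
\{z\in X:R(z)\le s\}\subset\bigcup_{S\in\mathcal S_s}S^* .
\end{equation}
By Lemma \ref{poly}(b), \eqref{count} and (O),
\begin{equation}\label{Is}
I_s\lesssim\|Lp\|^2+\sum_{S\in\mathcal S_s}\cp(s)\sup_{S^*}P_{S^*}^2 .
\end{equation}

In each $S\in\mathcal S_s$, choose an $s$-heavy cube $Q=Q_S$ that is minimal under inclusion. Let $r=r_S$ be its size, and put
\[
\Lambda_S=(\bar s/\bar r)^{8/7},\qquad \cE_S=e(S^*)+\int_Sp^2d\mu .
\]
For fixed $s$, (O) gives $\sum_S\cE_S\lesssim\cE(p)$. Heaviness and \eqref{cap} give $\cp(s)/\mu(Q)\le\Lambda_S$. Applying Lemma \ref{poly}(a) along the ancestors of $Q$, and then \eqref{cap}, gives
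\[
\cp(s)\sup_Q|P_Q-P_{S^*}|^2\lesssim e(S^*)\bigg(\sum_{r\le r'\le s}\Big(\frac{\cp(s)}{\cp(r')}\Big)^{1/2}\bigg)^2\lesssim\Lambda_S\,e(S^*).
\]
On $Q\cap X$ we have $P_{S^*}=p-(v-P_Q)-(P_Q-P_{S^*})$. Lemma \ref{poly}(c) applies because $Q$ is minimal. We arrive at
\begin{equation}\label{local}
\cp(s)\fint_QP_{S^*}^2d\mu\lesssim\Lambda_S\,\cE_S .
\end{equation}

Put $\ell=\min\{\gamma^{2/9},(\gamma/h)^{1/3}\}$, so that $\Phi=1/\max\{h,\ell\}$. We divide the scales into three ranges.

\medskip\noindent\emph{Large scales: $s>\max\{h_0,\alpha^{-1/3}\ell\}$.}
If $S$ is not nodal, then $\sup_{S^*}P_{S^*}^2\le4\fint_QP_{S^*}^2d\mu$. We use \eqref{local} with $\Lambda_S\lesssim(s/\bar\eps)^{8/7}$, where $\bar\eps=\max\{\eps,h\}$. The nodal cubes are covered by Lemma \ref{nodal}. Combining \eqref{Is} with \eqref{triv}, we find
\[
I_s\lesssim\Big(s^{-1}+\min\big\{(s/\bar\eps)^{8/7},\,s^{-4}\big\}\Big)\cE(p).
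\]
The sum of $s^{-1}$ over this range is $\lesssim\Phi$. The two entries of the minimum agree at $s=\bar\eps^{\,2/9}$. Summing two geometric series bounds their contribution by a multiple of
\[
\bar\eps^{\,-8/9}\lesssim\min\{\gamma^{-2/9},h^{-1}\}\le\Phi .
\]

\medskip\noindent\emph{Intermediate scales: $h_0<s\le\alpha^{-1/3}\ell$.}
Apply Lemma \ref{slab} with $\sigma=\gamma\mu$, $B=Q$ and $B'=S^*$. Its hypothesis holds because
\[
w=\frac{\gamma\,m(Q)}{r^3}\ge\frac\gamma{s^3}\Big(\frac sr\Big)^{20/7}\ge\alpha h .
\]
Since $\Lambda_S\le(s/r)^{8/7}$, \eqref{local} gives
\[
\cp(s)\sup_{S^*}P_{S^*}^2\lesssim(s/w)^2\Lambda_S\,\cE_S\le s^8\gamma^{-2}\cE_S .
\]
Also $s^8\gamma^{-2}\gtrsim1$, because $s\ge\eps$. Thus \eqref{Is} gives $I_s\lesssim s^8\gamma^{-2}\cE(p)$. The sum of these factors is $\lesssim\ell^8\gamma^{-2}\le\ell^{-1}$. This range is empty unless $\ell>h_0$, and in that case $\ell^{-1}\lesssim\Phi$.

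\medskip\noindent\emph{Scales below the mesh size: $s\le h_0$.}
Now all nodes of $S^*$ have the same vertex. Let $\mathsf M_t$ be the centred discrete maximal operator in time, acting on functions extended by zero. Nodes $z\in S^*$ and $z'\in Q_S$ differ in time by at most $2s^2$. Summing the time differences between them gives $|p(z)-p(z')|\le6s^2(\mathsf M_t\partial p)(z)$.

For each $z\in X_s$, choose one $S$ from \eqref{cover} and average over $z'\in Q_S$ with respect to $\mu$. Here $\bar s=\bar r=h$, so the first inequality of \eqref{cap} gives $\cp(s)/\mu(Q_S)\le(r_S/s)^{13/7}$. As the sets $X_s$ are disjoint,
\[
\sum_{s\le h_0}I_s\lesssim\|\mathsf M_t\partial p\|^2+\sum_{s\le h_0}\sum_{S\in\mathcal S_s}\Big(\frac{r_S}s\Big)^{13/7}\int_{Q_S}p^2d\mu .
\]

Fix a node $z'$. For each $s$, it lies in at most one $Q_S$ with $S\in\mathcal S_s$. In that case $R_0(z')\le s<1$, so a cube attaining $R_0(z')$ is $s$-heavy. By minimality this cube contains $Q_S$, whence $r_S\le R_0(z')\le s$. The total coefficient of $z'$ in the double sum is therefore at most $\sum_{s\ge R_0(z')}(R_0(z')/s)^{13/7}\lesssim1$. The maximal theorem and Lemma \ref{reg} give
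\begin{equation}\label{sub}
\sum_{s\le h_0}I_s\lesssim\cE(p).
\end{equation}
Adding the three ranges proves \eqref{II}. \hfill$\square$

\subsection{Thick active sets}
Assume \eqref{thick}, and let the constants depend on $\vartheta$. If $\alpha h/\vartheta>\frac12$, then $\Phi\le h^{-1}\lesssim1$ and \eqref{II} suffices. So assume $\alpha h/\vartheta\le\frac12$. In view of \eqref{triv} and \eqref{sub}, only the nodes with $h_0<R(z)\le\frac12$ remain.

Extend each function on $X$ as a constant to the cell of each node, and by zero to the other cells. This preserves $L^2$ norms up to constants. Let $\mathsf MF(z)$ be the supremum of $\fint_{\widehat B}|F|$ over the blocks $B$ with $z\in\widehat B$. This function is constant on cells, so the maximal theorem gives
\[
\int(\mathsf MF)^2d\omega\lesssim\int(\mathsf MF)^2\lesssim\int F^2 .
\]

For a remaining node $z$, let $s$ be the smallest dyadic number with $s\ge\max\{R(z),\alpha h/\vartheta\}$. Then $s\le\frac12$ and $s\simeq R(z)$. By \eqref{cover}, $z\in S^*$ for some $S\in\mathcal S_s$. By \eqref{point}, $|v-P_{S^*}|\lesssim s^2\,\mathsf MG$ on $S^*$. By \eqref{thick}, Lemma \ref{slab} applies with $\sigma=\gamma\mu$, $B=B'=S^*$ and $w\ge\vartheta s$. Hence
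\[
|P_{S^*}(z)|\lesssim\frac1{V(s)}\int_{S^*}\big(|p|+s^2\,\mathsf MG\big)\gamma\rho\,d\omega .
\]
We have $\gamma\rho\le1$ and $\gamma\rho\le\gamma^{1/2}\rho^{1/2}\le4s^2\rho^{1/2}$. It follows that
\[
R(z)^{-2}|p(z)|\lesssim\mathsf MG(z)+\mathsf M\big(\mathsf MG+\rho^{1/2}|p|\big)(z).
\]
Square this and integrate over the remaining nodes with respect to $\omega$. The result is $\lesssim\int G^2+\int p^2d\mu\lesssim\cE(p)$. Thus $\|R^{-2}p\|^2\lesssim\cE(p)$, and the proof of Theorem \ref{main} is complete. \hfill$\square$

\end{document}
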